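# Two-party Differential Privacy without Abort: How Much Must a Polynomial-Range Mechanism Forget?

Claude

*Autonomous unpublished manuscript*

## Abstract

General-purpose two-party protocols emulate the trusted dataholder of differential privacy (DP) only up to abort: a corrupted party may read the answer and withhold it. We ask how much a mechanism must be changed before this option can be removed, and find a sharp threshold for mechanisms of polynomial range.

Suppose that an efficient mechanism depends on one party's input only through an efficiently computable summary that is $\omega(\log\kappa)$ bits shorter than that input, where $\kappa$ is the security parameter. Then, for every inverse polynomial $\beta$, it is within statistical distance $\beta$ of a mechanism on the same inputs that can be computed with complete fairness and guaranteed output delivery. The input domains may be exponentially large. The new mechanism depends on a public key, chosen at random once. Its protocol has polynomially many rounds and is statistically secure given a synchronous arithmetic black box. Saving only $O(\log\kappa)$ bits is not enough: there is then a function that every fair mechanism gets wrong with probability $1-o(1)$.

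As an application, every efficiently computable integer query of polynomial sensitivity $\Delta$ on $\kappa^{\Omega(1)}$ records can be answered without abort and with $(\varepsilon,0)$-SIM\*-CDP, for $\varepsilon$ at least inverse polynomial. The expected error is $O(\Delta(1/\varepsilon+t))$, where $t\to\infty$ arbitrarily slowly. For binary inner products and constant $\varepsilon$, the geometric mechanism itself is at constant distance from every fair mechanism.

**Keywords:** Differential privacy, Two-party computation, Complete fairness, Guaranteed output delivery

## 1 Introduction

A trusted dataholder gives its answer to everyone who is entitled to it. Meisingseth, Rechberger and Schmid [14], henceforth *MRS*, emulate such a dataholder with two parties and active security. Their ideal functionality, however, shows the answer to the corrupted party first and lets it decide whether the honest party gets it. The honest party can therefore spend its privacy budget and receive nothing.

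For a prescribed function this is often unavoidable, by Cleve's theorem [7]. But the privacy notion of MRS, SIM\*-CDP, leaves the choice of ideal functionality to the designer, and a noisy answer can be adjusted slightly without losing its value. This suggests a question that we have not found in the literature: *how far is a given mechanism from one that two parties can compute without abort?* We keep the input domains fixed and require negligible simulation error. The only power left to the adversary is thus to choose its own database.

**Forgetting input bits.** The answer depends on whether the mechanism uses all of its input. Call it *$m$-forgetful* if it sees the first party's $n$-bit input only through an efficiently computable summary of $n-m$ bits. We use the spare bits to encode instructions that slightly tilt the output distribution. A simulator can then reproduce the effect of any abort by submitting an input that carries the right instruction.

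The difficulty is that exponentially many instructions are needed, and that each input also changes the answer in the ordinary way. We assign each instruction a large, evenly spread set of inputs. Over this set the ordinary effect averages out and only the tilt remains. All these sets fit into the domain when $m=\omega(\log\kappa)$.

**Forgetfulness is cheap in DP.** A mechanism that ignores the order of the records is already forgetful. Any query of bounded sensitivity becomes forgetful once a few records are rounded to an error-correcting code. Neither observation uses any further structure of the query.

**Contributions:**

- We show that every efficient, polynomial-range, $\omega(\log\kappa)$-forgetful mechanism is within any inverse polynomial distance of a fully secure one. The DP parameters are preserved if $\varepsilon$ is at least inverse polynomial (Sections 3 and 4).
- We derive abort-free SIM\*-CDP protocols, with accuracy close to that of the central model, for all efficiently computable integer queries of polynomial sensitivity on $\kappa^{\Omega(1)}$ records. We also treat order-invariant mechanisms and the inner products of MRS (Section 4.1).
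- We show that $\omega(\log\kappa)$ cannot be replaced by $O(\log\kappa)$, and that the geometric mechanism for binary inner products is far from every fair mechanism (Section 5).

These are feasibility results, and the number of rounds is a large polynomial. Our mechanisms also return a nearly uniform value with probability $\beta$, so their error tails stop decreasing at that level.

**Related works.** Gordon, Hazay, Katz and Lindell [10] gave the first non-trivial completely fair protocols. We use their hidden switching round, and their idea of compensating for an abort through the simulator's choice of input. Closest to our positive result is the work of Asharov [2], who showed that surplus inputs on one side make almost all finite Boolean functions fair. Asharov, Beimel, Makriyannis and Omri [3] characterised the fair symmetric Boolean functions, and we borrow their device of changing the backup value just before the switching round. The general criteria in this line of work, including those of Daza and Makriyannis [8], concern constant or polynomial-size domains. Our theorem applies to exponential domains and randomised, non-Boolean outputs, at the price of perturbing the functionality.

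For exponential domains and polynomial range, the best general guarantee we know of is the $1/p$-security of Gordon and Katz [11], which allows an inverse polynomial simulation error (see [5] for more parties). Our uniformly distributed backup values come from their protocol. A fully secure protocol for a nearby mechanism is in particular $1/p$-secure for the original one. The converse is false: the function in Theorem 5.2 is $1/p$-securely computable for every polynomial $p$, yet no fair mechanism is close to it.

Our lower bounds use Cleve's attack [7]. Its linear-algebraic treatment for finite functions goes back to Agrawal and Prabhakaran [1] and to the locking strategies of Makriyannis [13, 8]. We need a version that tolerates approximation on exponential domains. Choosing the mechanism together with its protocol was advocated by Beimel, Nissim and Omri [4]. Using Hamming codes to free many bits with few changes is standard in steganography [15].

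## 2 Preliminaries and Notation

Parties $P_1,P_2$ hold $x,y\in\{0,1\}^n$, with $n$ polynomial in $\kappa$. A *mechanism* $M$ assigns to each $(x,y)$ a distribution on a set $Z$, with probabilities $M(z\mid x,y)$. It has *polynomial range* if $Z=\{0,\dots,R-1\}$, up to efficient relabelling, with $R$ polynomial in $\kappa$. It is *efficient* if a PPT algorithm samples it to within negligible statistical distance (SD) on every input.

Machines are non-uniform, as in MRS. Numerical parameters are efficiently computable, and logarithms have base 2. We write $U$ for the uniform distribution on $Z$.

### 2.1 Secure Computation

Corruptions are static and active. Communication is synchronous, so a missing message is noticed.

*Definition 2.1 (Full security).* The functionality $\mathcal F^M_{\rm full}$ takes $x$ and $y$, draws $z\leftarrow M(x,y)$ and gives $\varphi_j(z)$ to $P_j$. Here $\varphi_1,\varphi_2$ are fixed efficient maps, by default the identity. A corrupted party may submit its input at any time before a fixed final round and is answered at once. If it submits nothing, $0^n$ is used. Honest parties always receive their outputs in the final round. A protocol is *fully secure* for $M$ if it realises $\mathcal F^M_{\rm full}$, and $M$ is *fair* if it has such a protocol.

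Our protocol uses the arithmetic black box $\mathcal F_{ABB}$ of [14, Figure 5]. This functionality stores inputs, computes on stored values and opens them on request. The adversary sees each opened value first and may block its delivery. Our simulators are straight-line and work for every environment, so the positive results hold with synchronous UC security [12].

Our lower bounds assume only standalone computational security. They allow an input-independent trusted setup, followed by polynomially many *steps*. A step is either a message from $P_2$ followed by a reply from $P_1$, or a call to a possibly reactive functionality with abort, such as $\mathcal F_{ABB}$. Either party can *block* a step and stay silent afterwards. The other party then computes an output from its view before that step. Party $P_1$ can see its own outcome of a step before deciding whether to block it.

### 2.2 Differential Privacy

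When discussing privacy, we view each input as $N$ records of equal length. Two input pairs are *adjacent* if they differ in one record. A mechanism is $(\varepsilon,\delta)$-SDP if $\Pr[M(x,y)\in S]\le e^\varepsilon\Pr[M(x',y')\in S]+\delta$ for all sets $S$ and all adjacent pairs. A query has *sensitivity* at most $\Delta$ if its values on adjacent pairs differ by at most $\Delta$.

A protocol is $(\varepsilon,\delta)$-SIM\*-CDP for $\mathcal F$ if it UC-realises $\mathcal F$ and the view of every ideal-world adversary is $(\varepsilon,\delta)$-SDP [14]. For $\mathcal F^M_{\rm full}$, the second condition holds whenever $M$ is $(\varepsilon,\delta)$-SDP.

Geometric noise $\xi$ with parameter $\eta$ has $\Pr[\xi=k]=\tanh(\eta/2)e^{-\eta|k|}$ for $k\in\mathbb Z$. It satisfies $\mathbb E|\xi|\le1/\eta$, and $\Pr[|\xi|>\nu]\le e^{-\eta\nu}$ for integers $\nu\ge0$. The *geometric mechanism* [9] adds such noise, with $\eta=\varepsilon/\Delta$, to a query of sensitivity at most $\Delta$. It then clamps the result to an interval containing all values of the query. It is $(\varepsilon,0)$-SDP.

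## 3 A Tilted Version of a Forgetful Mechanism

*Definition 3.1 (Forgetful mechanism).* A mechanism $K$ is *$m$-forgetful* if $K(x,y)=K'(\sigma(x),y)$ for an efficiently computable map $\sigma:\{0,1\}^n\to\{0,1\}^{n-m}$ and an efficient mechanism $K'$ on $\{0,1\}^{n-m}\times\{0,1\}^n$.

Fix such a $K$, with polynomial range and $m=\omega(\log\kappa)$. Fix also $\beta,\gamma\in(0,1/2]$, both at least inverse polynomial. Set
$$s=m-3\lceil\log R\rceil,\qquad \lambda=\left\lfloor\frac{s-\lceil\log n\rceil-4}{2}\right\rfloor,\qquad \tau=\frac{\beta\gamma}{R}.$$
Then $\lambda=\omega(\log\kappa)$.

A *key* is a function $g:\{0,1\}^s\to\{0,1\}^{n-s}$. Write $x=(\rho,\omega)$ with $|\rho|=s$, and call $\omega\oplus g(\rho)$ the *label* of $x$. We read a label as a tuple
$$(c,w,u,v)\in\{0,1\}^{n-m}\times Z^3,$$
reducing the last three fields modulo $R$. Given a label $\ell$, the procedure $\mathsf{Enc}(\ell)$ draws $\rho$ uniformly and returns $(\rho,\ell\oplus g(\rho))$. This is an input with label $\ell$.

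*Definition 3.2 (Tilted mechanism).* On input $(x,y)$, where $x$ has label $(c,w,u,v)$, the mechanism $M$ proceeds as follows.

1. With probability $1-\beta$, it outputs a sample of $K(x,y)$ and stops.
2. It draws $z\leftarrow U$. With probability $1-\gamma$, it outputs $z$ and stops. We call such a run *plain*.
3. It draws $w'\leftarrow K'(c,y)$. It outputs $v$ if $w'=w$ and $z=u$, and outputs $z$ otherwise.

Thus
$$M(b\mid x,y)=(1-\beta)K(b\mid x,y)+\frac\beta R+\tau K'(w\mid c,y)\big(\mathbf 1[b=v]-\mathbf 1[b=u]\big).\tag{1}$$

The last term is the tilt. It evaluates $K'$ at the summary $c$ written in the label, which need not be $\sigma(x)$. Let $\bar K(b\mid y)$ be the average of $K(b\mid x',y)$ over uniform $x'\in\{0,1\}^n$. All proofs are in Appendix A.

**Lemma 3.3.** *Let $g$ be a random polynomial of degree less than $4n$ over $\mathbb F_{2^n}$, restricted to $s$ input bits and truncated to $n-s$ output bits. With probability at least $1-2^{-n}$, the key $g$ is* good*, meaning that for all $\ell,y,b$,*
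$$\big|\mathbb E\,K(b\mid\mathsf{Enc}(\ell),y)-\bar K(b\mid y)\big|\le2^{-\lambda}.$$

We fix a good key as part of the public description of $M$. Define distributions $D_x,B_y$ and a number $\alpha$ by
$$D_x=M(x,0^n),\qquad B_y=(1-\beta)\bar K(\cdot\mid y)+\beta U,\qquad \frac{\alpha}{1-\alpha}=\frac{\beta^2\gamma(1-\gamma)}{2R^2}.$$

The next lemma is the core of the construction. Without knowing $y$, one can choose an input that shifts the output distribution by an amount proportional to $M(a\mid x,y)$.

**Lemma 3.4.** *Given $x$, one can efficiently sample a distribution $J_x$ on pairs $(a,x')\in Z\times\{0,1\}^n$ whose first marginal is $D_x$ and which satisfies, for every $y$,*
$$\sum_{x'}J_x(a,x')M(b\mid x',y)=D_x(a)B_y(b)+\frac{\alpha}{1-\alpha}M(a\mid x,y)\Big(\frac1R-\mathbf 1[a=b]\Big)+e_{x,y}(a,b),$$
*where $\sum_{a,b}|e_{x,y}(a,b)|\le R2^{-\lambda}$.*

## 4 A Protocol for the Tilted Mechanism

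The protocol hands out backup values that turn into the true output in a secret round. It is given in Figure 1, with $r=\lceil\lambda/\alpha\rceil$.

> **Protocol $\pi_M$**
>
> **Initialisation.** The parties give $\mathcal F_{ABB}$ their inputs, random coins and one-time pads, bit by bit. The two coin strings are XORed.
>
> **Sampling.** Inside $\mathcal F_{ABB}$, draw $z\leftarrow M(x,y)$ and a round $i^*\ge1$ with $\Pr[i^*=i]=\alpha(1-\alpha)^{i-1}$. For indices up to $r$, independently set
> - $a_i\leftarrow D_x$ for $1\le i<i^*$;
> - $b_i\leftarrow B_y$ for $0\le i<i^*-1$, and $b_{i^*-1}\leftarrow U$;
> - $a_i=b_i=z$ for $i\ge i^*$.
>
> **Release.** In the order $b_0,a_1,b_1,\dots,a_r,b_r$, release $\varphi_1(a_i)$ to $P_1$ and $\varphi_2(b_i)$ to $P_2$. A value is released by opening it under a fresh pad of its recipient. An honest party stops at the first missing or blocked message.
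>
> **Finishing.** In the final round, each party outputs the last value that it received in full. If there is none, $P_1$ outputs $\varphi_1$ of a sample of $M(x,0^n)$, and $P_2$ outputs $\varphi_2$ of a sample of $M(0^n,y)$.

**Figure 1: The protocol for the tilted mechanism.**

**Theorem 4.1.** *Let $K$ be an $m$-forgetful mechanism of polynomial range size $R$, with $m=\omega(\log\kappa)$. Let $\beta,\gamma\in(0,1/2]$ be at least inverse polynomial, and let $M$ be the tilted mechanism for a good key. Then:*

1. *$\mathrm{SD}(M(x,y),K(x,y))\le\beta$ for all $x,y$.*
2. *$\pi_M$ is fully secure for $M$ in the synchronous $\mathcal F_{ABB}$-hybrid world, with negligible statistical error and a straight-line PPT simulator. It makes $O(\lambda R^2/(\beta^2\gamma))$ releases.*
3. *If $K$ is $(\varepsilon,\delta)$-SDP and $\gamma\le\tanh(\varepsilon/2)$, then $M$ is $(\varepsilon,\delta)$-SDP and $\pi_M$ is $(\varepsilon,\delta)$-SIM\*-CDP for $\mathcal F^M_{\rm full}$.*

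The distance $\beta$ cannot be made negligible in general. A common fair coin forgets every input bit, and Cleve's theorem excludes every mechanism negligibly close to it.

### 4.1 Application: Differentially Private Queries

In this subsection, $\varepsilon>0$ and $\beta\in(0,1/2]$ are at least inverse polynomial. Each mechanism below comes with the protocol of Theorem 4.1, so its SDP guarantee is also a SIM\*-CDP guarantee without abort.

**Corollary 4.2 (Arbitrary queries).** *Let $f$ be an efficiently computable integer query of sensitivity at most $\Delta\le\mathrm{poly}(\kappa)$ on $N\ge\kappa^{\Omega(1)}$ records per party. Let $t\le\sqrt N$ be any integer sequence tending to infinity. There is a fair $(\varepsilon,0)$-SDP mechanism $M$ such that, for all inputs and all integers $\nu\ge0$,*
$$\Pr\big[|M(x,y)-f(x,y)|>\Delta t+\nu\big]\le\beta+e^{-\varepsilon\nu/(3\Delta)}.$$
*If $\beta\le1/(4N)$, its expected absolute error is at most $\Delta(3/\varepsilon+t+1)$. If privacy is not required, there is a fair mechanism whose error is at most $\Delta t$ with probability at least $1-\beta$.*

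For comparison, the central-model geometric mechanism has expected error at most $\Delta/\varepsilon$. In two common situations, almost nothing is lost.

**Corollary 4.3 (Order-invariant mechanisms).** *Let $K$ be an efficient $(\varepsilon,\delta)$-SDP mechanism of polynomial range that is invariant under permuting the $N=\omega(\log\kappa)$ records of $P_1$. There is a fair $(\varepsilon,\delta)$-SDP mechanism within distance $\beta$ of $K$ on every input.*

**Corollary 4.4 (Inner products with bounded elements).** *Let the entries of $x$ and $y$ range over $A\ge2$ consecutive integers of absolute value at most $V\le\mathrm{poly}(\kappa)$, where $A$ is a power of two. Let $G$ be the geometric mechanism for $\langle x,y\rangle$ with $\Delta=(A-1)V$, clamped to $[-NV^2,NV^2]$. For every $m=\omega(\log\kappa)$ with $m\le N$, there is a fair $(\varepsilon,0)$-SDP mechanism within distance*
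$$\beta+\frac{\varepsilon m}{2(A-1)}$$
*of $G$ on every input.*

Thus, for constant $\varepsilon$ and $A,N\ge\kappa^{\Omega(1)}$, an inverse polynomial change to the inner-product mechanism of MRS removes the abort.

## 5 Forgetting Is Necessary

In this section $Q=2^n$ and $n\to\infty$ with $\kappa$. The mechanisms considered need not be private and may give the two parties different outputs. We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 5.1.** *Let $M$ be fair, and map each party's output efficiently into a set $\Sigma$ of polynomial size. Let $W[(x,a),(y,b)]$ be the probability that, on input $(x,y)$, the two outputs map to $a$ and $b$. Then $W=L+E$, where*
$$\operatorname{rank}L\le2Q+\lceil\sqrt Q\rceil,\qquad\|E\|_F=o(Q).$$

Heuristically, a mechanism with $R$ outputs that forgets $m$ bits can give $W$ rank about $R\,2^{-m}Q$, which exceeds this bound when $R\gg2^m$. Inner products over a finite field make this precise.

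**Theorem 5.2.** *Let $q=2^e\le\mathrm{poly}(\kappa)$ and $n=de+m$, with $d\ge1$. Let $f(x,y)$ be the inner product in $\mathbb F_q^d$ of the first $de$ bits of $x$ and of $y$. For every fair mechanism and uniform inputs, the probability that both parties output $f(x,y)$ is at most*
$$\sqrt{3\cdot2^m/q}+3/q+o(1).$$

The function $f$ is $m$-forgetful. If $m=O(\log\kappa)$, we may take a polynomial $q\ge\kappa2^m$, and the bound is then $o(1)$. The condition $m=\omega(\log\kappa)$ in Theorem 4.1 is therefore sharp for the class of polynomial-range mechanisms.

The obstruction also affects the standard DP mechanism. In particular, the large alphabet in Corollary 4.4 is needed for the distance to vanish.

**Proposition 5.3.** *Let $\varepsilon>0$ be constant. Let $G$ be the geometric mechanism, with $\Delta=1$, for the integer inner product of $x,y\in\{0,1\}^n$. Every fair mechanism $M$ satisfies*
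$$\max_{x,y}\mathrm{SD}\big(M(x,y),G(x,y)\big)\ge\tfrac14\tanh^2(\varepsilon/2)-o(1).$$
*For the noiseless inner product, the bound is $\tfrac14-o(1)$.*

For $n\ge\kappa^{\Omega(1)}$, a fair mechanism can thus compute the binary inner product to within any unbounded additive error with probability $1-\beta$. No fair mechanism computes it exactly with probability above $3/4+o(1)$ on every input.

## 6 Conclusion and Outlooks

For polynomial-range mechanisms, forgetting $\omega(\log\kappa)$ bits of one input suffices to remove the abort at an inverse polynomial cost in statistical distance. Forgetting $O(\log\kappa)$ bits does not. Since DP queries tolerate a little rounding, a dataholder that always answers can be emulated with nearly central accuracy.

We do not know whether the unbounded term $t$ in Corollary 4.2 can be made constant for every query. It would also be useful to find an explicit good key and to reduce the number of rounds.

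## A Proofs

### A.1 Proof of Lemma 3.3

**Background.** We use the following bound of Bellare and Rompel [6]. Let $X$ be a sum of $S$ variables in $[0,1]$ that are $k$-wise independent, for an even $k\ge4$. Then
$$\Pr[|X-\mathbb EX|\ge\theta]\le2(Sk/\theta^2)^{k/2}.$$

**Proof.** The values of $g$ are uniform and $4n$-wise independent. Fix $\ell,y,b$. The $2^s$ variables
$$X_\rho=K\big(b\mid(\rho,\ell\oplus g(\rho)),y\big)$$
are then $4n$-wise independent, and their average has expectation $\bar K(b\mid y)$.

Take $S=2^s$, $k=4n$ and $\theta=2^{s-\lambda}$. Then $Sk/\theta^2=4n2^{2\lambda-s}\le1/4$. The average therefore deviates by more than $2^{-\lambda}$ with probability at most $2\cdot2^{-4n}$. Since $3\log R\le m\le n$, there are at most $2^{2n+n/3}$ triples $(\ell,y,b)$. A union bound finishes the proof. □

### A.2 Proof of Lemma 3.4

**Proof overview.** We write $M(a\mid x,y)$ as a short signed combination of probabilities of $K'$, with coefficients that do not depend on $y$. Each term can be requested through a label. The combination includes the tilt of $x$ itself, so the argument covers every input.

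**Proof.** By (1) and the goodness of the key, a label $\ell=(c,w,u,v)$ satisfies
$$\mathbb E\,M(b\mid\mathsf{Enc}(\ell),y)=B_y(b)+\tau K'(w\mid c,y)\big(\mathbf 1[b=v]-\mathbf 1[b=u]\big)\pm2^{-\lambda}.\tag{2}$$
A label with $u=v$ has no tilt, and we call it *neutral*.

Let $(c_x,w_x,u_x,v_x)$ be the label of $x$. For $a\in Z$, form the following list of $R+2$ triples $(\theta_j,c_j,w_j)$:

- $(1-\beta,\ \sigma(x),\ a)$;
- $(\beta/R,\ \sigma(x),\ w)$, for each $w\in Z$;
- $\big(\tau(\mathbf 1[a=v_x]-\mathbf 1[a=u_x]),\ c_x,\ w_x\big)$.

Since $\sum_wK'(w\mid\sigma(x),y)=1$, equation (1) gives, for every $y$,
$$M(a\mid x,y)=\sum_j\theta_jK'(w_j\mid c_j,y),\qquad\sum_j|\theta_j|\le1+\tau\le2.\tag{3}$$

To sample $J_x$, run $M(x,0^n)$ and let $a$ be its output, so that $a\sim D_x$. If the run was plain, select index $j$ of the list for $a$ with probability $|\theta_j|/2$, and select no index with the remaining probability. Draw $v\leftarrow U$ and set
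$$\ell=\begin{cases}(c_j,w_j,a,v)&\text{if }j\text{ was selected and }\theta_j>0,\\(c_j,w_j,v,a)&\text{if }j\text{ was selected and }\theta_j<0,\\\text{a neutral label}&\text{otherwise.}\end{cases}$$
Output $(a,\mathsf{Enc}(\ell))$.

The run is plain with output $a$ with probability $\beta(1-\gamma)/R$. Given that $j$ is selected, the tilt in (2), averaged over $v$, is
$$\operatorname{sgn}(\theta_j)\,\tau K'(w_j\mid c_j,y)\Big(\frac1R-\mathbf 1[a=b]\Big).$$
By (2) and (3), the sum $\sum_{x'}J_x(a,x')M(b\mid x',y)$ therefore equals
$$D_x(a)B_y(b)+\frac{\beta(1-\gamma)}{R}\cdot\frac\tau2\cdot M(a\mid x,y)\Big(\frac1R-\mathbf 1[a=b]\Big)\pm D_x(a)2^{-\lambda}.$$
The coefficient $\beta(1-\gamma)\tau/(2R)$ equals $\alpha/(1-\alpha)$, and the errors sum to at most $R2^{-\lambda}$. □

### A.3 Proof of Theorem 4.1

**Proof.** By (1), $M=(1-\beta)K+\beta T$ for a mechanism $T$ whose probabilities all lie in $[(1-\gamma)/R,(1+\gamma)/R]$. This proves the first claim.

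If $\gamma\le\tanh(\varepsilon/2)$, then $(1+\gamma)/(1-\gamma)\le e^\varepsilon$, so $T$ is $(\varepsilon,0)$-SDP. A mixture of $(\varepsilon,\delta)$-SDP mechanisms with fixed weights is $(\varepsilon,\delta)$-SDP. The third claim thus follows from the second.

For the second claim, note that $1/\alpha=O(R^2/(\beta^2\gamma))$, which bounds the number of releases. We analyse exact samplers. Only polynomially many samples are drawn, so replacing them by PPT approximations adds negligible error.

The simulator plays $\mathcal F_{ABB}$ and so learns the corrupted party's input and pads. Openings addressed to the honest party are simulated by uniform bits. The sampling coins are uniform because the honest party's coins are. The simulators below use the answer of $\mathcal F^M_{\rm full}$ only by forwarding it, so it suffices to treat the case where $\varphi_1,\varphi_2$ are the identity.

*No corruptions.* Both parties output $z$ unless $i^*>r$. This has probability $(1-\alpha)^r\le e^{-\lambda}$.

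*Party $P_2$ corrupted.* If $P_2$ stops before providing its input $y$, the simulator submits $0^n$. Otherwise it samples $i^*$ and the values $b_i$ for $i<i^*$, which depend only on $y$.

If $a_{i^*}$ is never delivered, the simulator submits $0^n$. In the real world, $P_1$ then outputs a sample of $M(x,0^n)$ that is independent of the adversary's view, just as in the ideal world.

If $a_{i^*}$ is delivered, the simulator submits $y$ at that point and uses the answer for all later $b_i$. In both worlds, $P_1$ outputs this answer. The simulation is perfect.

*Party $P_1$ corrupted.* If $b_0$ is never delivered, the simulator submits $0^n$, which matches the real world. Otherwise let $x$ be the input of $P_1$. We say that $P_1$ *stops at $i$* if $b_i$ is the first value that $P_2$ does not receive. We may assume that $P_1$ then sees all of $a_i$, since it is free to ignore it.

The simulator samples $i^*$ and proceeds as follows.

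- For $i<i^*$, it draws $(a_i,x_i')\leftarrow J_x$ and releases $a_i$. If $P_1$ stops at $i$, it submits $x_i'$.
- On reaching $i^*$, it submits $x$ and releases the answer from then on.
- If $i^*>r$ and $P_1$ never stops, it submits $x$.

Fix the coins of the adversary and the environment, and the simulated pad openings. The decision to stop at $i$ is then a function of $a_1,\dots,a_i$. We compare the two distributions of the released values together with the output $b$ of $P_2$.

Executions in which $b_{i^*}$ is delivered contribute equally in both worlds. In each, the values before $i^*$ are independent samples of $D_x$, and all later values and $b$ equal one sample of $M(x,y)$. Executions that never stop and have $i^*>r$ have total probability at most $e^{-\lambda}$.

It remains to consider stopping at some $i\le i^*$. Fix a sequence $a_1,\dots,a_{i-1},a$ on which $P_1$ stops at $i$. The probability of seeing this sequence, with $i^*\ge i$ and output $b$, is
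$$(1-\alpha)^{i-1}\prod_{j<i}D_x(a_j)$$
times a factor that depends on the world. Splitting into the cases $i^*>i$ and $i^*=i$, the two factors are
$$\begin{aligned}\text{real:}\quad&(1-\alpha)D_x(a)B_y(b)+\alpha M(a\mid x,y)/R,\\\text{ideal:}\quad&(1-\alpha)\sum_{x'}J_x(a,x')M(b\mid x',y)+\alpha M(a\mid x,y)\mathbf 1[a=b].\end{aligned}$$
By Lemma 3.4, they differ by $(1-\alpha)e_{x,y}(a,b)$. Summing over all sequences and all $i$ bounds the statistical distance by
$$R2^{-\lambda}/\alpha+e^{-\lambda},$$
which is negligible. □

### A.4 Proofs of Corollaries 4.2–4.4

In each case we exhibit a forgetful mechanism and apply Theorem 4.1 with $\gamma=\min\{1/2,\tanh(\varepsilon/2)\}$.

**Proof of Corollary 4.2.** Let $d=\lfloor\log(N/t)\rfloor$, and choose $t$ disjoint blocks of $2^d-1$ records of $x$. In each block, replace the string of first bits of the records by the nearest codeword of the binary Hamming code. Call the result $\bar x$.

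The code has covering radius 1 and $d$ check bits. Hence $\bar x$ differs from $x$ in at most $t$ records. Deleting the check bits describes $\bar x$ with a saving of
$$m=td\ge t\big(\tfrac12\log N-1\big)=\omega(\log\kappa)$$
bits.

Changing one record of $x$ changes at most three records of $\bar x$: that record, and the positions corrected in its block before and after the change. So $f(\bar x,y)$ has sensitivity at most $3\Delta$ and lies within $\Delta t$ of $f(x,y)$.

All values of $f$ lie in the interval $Z$ of radius $2N\Delta$ around $f(0^n,0^n)$. Let $K$ be the geometric mechanism for $f(\bar x,y)$ with parameter $\varepsilon/(3\Delta)$, clamped to $Z$. It is $m$-forgetful and $(\varepsilon,0)$-SDP, and its error is at most $\Delta t+|\xi|$. With the remaining probability $\beta$, the error of $M$ is at most $4N\Delta$. Both bounds follow. For the last statement, omit the noise. □

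**Proof of Corollary 4.3.** Sort the records of $x$ by their first bits. These $N$ bits can then be replaced by their sum, which saves $N-\lceil\log(N+1)\rceil=\omega(\log\kappa)$ bits. The mechanism $K'$ reconstructs the sorted database, capping the sum at $N$, and runs $K$. □

**Proof of Corollary 4.4.** Encode each entry by its offset from the smallest allowed value. Let $\bar x$ be $x$ with the lowest bit of its first $m$ entries cleared, and set $K(x,y)=G(\bar x,y)$. This mechanism is $m$-forgetful. It is $(\varepsilon,0)$-SDP because the rounding acts on each record separately.

The inner product changes by at most $mV$. Shifting geometric noise of parameter $\eta$ by one changes its distribution by $\tanh(\eta/2)\le\eta/2$. Hence $K$ is within distance $mV\varepsilon/(2\Delta)=\varepsilon m/(2(A-1))$ of $G$. □

### A.5 Proof of Lemma 5.1

**Proof.** Consider an honest execution of a fully secure protocol with $r$ steps. For $i<r$, let $a_i\in\Sigma$ be the mapped output that $P_1$ would give if step $i+1$ were blocked. Let $a_r$ be its mapped regular output, and define $b_i$ likewise for $P_2$. Each party can compute its $i$-th value from its coins and its view after step $i$. Put
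$$W_{i,j}[(x,a),(y,b)]=\Pr[a_i=a,\ b_j=b\mid x,y].$$

Fix $i\in\{1,\dots,r\}$ and $a\in\Sigma$. Consider two adversaries that run $P_1$ honestly on $x$, except as follows.

- The first completes step $i$ and blocks the next step, if there is one.
- The second does the same, except that it blocks step $i$ if $a_i=a$.

The probabilities that $P_2$ outputs $b$ against these adversaries differ by
$$(W_{i,i-1}-W_{i,i})[(x,a),(y,b)].$$

In the ideal world, the simulator chooses its input $x'$ independently of $y$. By security, each of the two probabilities, viewed as a vector indexed by $(y,b)$, is therefore entrywise negligibly close to a mixture of the $Q$ vectors
$$(y,b)\mapsto\Pr[P_2\text{'s output in }M(x',y)\text{ maps to }b].$$
The negligible bound is uniform, because $i$ and $a$ can be given as auxiliary input. So, up to negligible entrywise error, the rows of all the matrices $W_{i,i-1}-W_{i,i}$ lie in one space of dimension at most $Q$.

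Now corrupt $P_2$. Compare always completing step $i$ and then blocking with the variant that blocks step $i$ if $b_{i-1}=b$. The same argument puts the columns of all the matrices $W_{i-1,i-1}-W_{i,i-1}$ in one space of dimension at most $Q$, again up to negligible error.

Summing both families over $i$ telescopes to $W_{0,0}-W_{r,r}$. By correctness, $W_{r,r}$ is entrywise negligibly close to $W$. Hence $W-W_{0,0}$ is a matrix of rank at most $2Q$ plus a matrix with negligible entries. The latter has $(|\Sigma|Q)^2$ entries, so its Frobenius norm is $o(Q)$.

Finally, once the setup and all coins are fixed, $a_0$ depends only on $x$ and $b_0$ only on $y$. So $W_{0,0}$ is the expectation of a random rank-one matrix of Frobenius norm $Q$. An average of $k=\lceil\sqrt Q\rceil$ independent copies has expected squared error at most $Q^2/k$. Some such average thus has rank at most $k$ and lies within $o(Q)$ of $W_{0,0}$. □

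### A.6 Proof of Theorem 5.2

**Proof.** For $z\in\mathbb F_q\setminus\{0\}$, let $C_z[x,y]=\mathbf 1[f(x,y)=z]-1/q$. We first bound the operator norm of $C_z$ when $m=0$, so that $x,y\in\mathbb F_q^d$.

Columns with $y\ne0$ have mean zero. Two of them are orthogonal if their indices are linearly independent, since the two inner products with a uniform $x$ are then independent. On the nonzero points of one line, the Gram matrix is
$$q^d\big(I/q-\mathbf 1\mathbf 1^{\mathsf T}/q^2\big),$$
because $\langle x,y\rangle$ and $\langle x,jy\rangle$ cannot both equal $z$ when $j\ne1$. The column $y=0$ is constant, is orthogonal to the others, and has squared norm $q^{d-2}$. Hence $\|C_z\|_{\rm op}\le\sqrt{q^d/q}$.

Adding $m$ ignored bits to each input tensors $C_z$ with an all-ones matrix of norm $2^m$. In general, therefore,
$$\|C_z\|_{\rm op}\le2^m\sqrt{2^{n-m}/q}=\sqrt{Q2^m/q}.$$

Apply Lemma 5.1 with $\Sigma=\mathbb F_q$. Let $C$ be block diagonal, with block $C_z$ in position $(z,z)$ for $z\ne0$ and a zero block for $z=0$. It satisfies the same operator norm bound, and $\|C\|_F\le Q$.

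We have $\Pr[f=0]\le1/q+q^{-d}\le2/q$, and the centring by $1/q$ contributes at most $1/q$. So the probability that both outputs are correct is at most
$$Q^{-2}\langle W,C\rangle+3/q.$$

Write $W=L+E$ as in the lemma. Since $\|W\|_F\le Q$, we have $\|L\|_F\le(1+o(1))Q$. Also $\operatorname{rank}L\le3Q$. Therefore
$$\langle W,C\rangle\le\sqrt{\operatorname{rank}L}\,\|L\|_F\|C\|_{\rm op}+\|E\|_F\|C\|_F\le Q^2\Big((1+o(1))\sqrt{3\cdot2^m/q}+o(1)\Big).$$
The theorem is trivial when $2^m\ge q$, and otherwise this proves it. □

### A.7 Proof of Proposition 5.3

**Proof.** Reduce outputs modulo 4, which cannot increase statistical distance. Let $W_M$ and $W_G$ be the resulting matrices.

For uniform inputs, $\langle x,y\rangle\in[n/8,n/2]$ with probability $1-o(1)$. Removing the clamping therefore changes $W_G$ by $o(Q)$ in Frobenius norm. Without clamping, $W_G$ is block diagonal, and its block $j\in\mathbb Z_4$ has entries
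$$\frac14\sum_{k=0}^3\mathrm i^{-kj}\,\phi_k\,\mathrm i^{k\langle x,y\rangle},\qquad\phi_k=\mathbb E\,\mathrm i^{k\xi}.$$
Summing the geometric series gives $\phi_2=\tanh^2(\varepsilon/2)$. In the noiseless case, $\phi_2=1$.

The term $k=0$ has rank one. For $k\in\{1,3\}$, the matrix $(\mathrm i^{k\langle x,y\rangle})$ is the $n$-th tensor power of a $2\times2$ matrix with squared singular values $2\pm\sqrt2$. Its squared singular values, divided by $Q^2$, are thus the probabilities of the outcomes of $n$ independent coins with success probability $(2-\sqrt2)/4<1/4$. The outcomes with at most $n/4$ successes number $o(Q)$ and carry probability $1-o(1)$. So this matrix is within $o(Q)$, in Frobenius norm, of a matrix of rank $o(Q)$.

It follows that $W_G=S+L'+E'$, where $\operatorname{rank}L'=o(Q)$, $\|E'\|_F=o(Q)$ and
$$S=\frac{\phi_2}{4}\operatorname{diag}(H,-H,H,-H),\qquad H[x,y]=(-1)^{\langle x,y\rangle}.$$
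All $4Q$ singular values of $S$ equal $\phi_2\sqrt Q/4$.

By Lemma 5.1, $W_M=L+E$ with $\operatorname{rank}(L-L')\le(2+o(1))Q$. The Eckart–Young theorem gives
$$\|S-(L-L')\|_F^2\ge(2-o(1))Q\cdot\phi_2^2Q/16.$$
Hence $\|W_M-W_G\|_F^2\ge(\phi_2^2/8-o(1))Q^2$.

The squared Euclidean distance between two distributions is at most twice the square of their statistical distance. The average of $\mathrm{SD}(M(x,y),G(x,y))^2$ over all inputs is therefore at least $\phi_2^2/16-o(1)$, and the claim follows. □
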